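# Queues, Stacks, and the Converse to the Kraft Inequality with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kraft matrices of an information lossless finite-state encoder with side information have joint spectral radius at most one. We study the case of equality. We first prove that an irreducible lossless encoder which meets the bound, without idling, on even one periodic side-information sequence behaves like a queue or like a stack. That is, on a random bit stream, either its forward or its backward decoding lists have geometric tails, uniformly over all side-information sequences. We then consider length assignments that meet the bound on every side-information word and have a reset symbol and a state-separating hold symbol. Such an assignment is realizable by a finite lossless machine, not necessarily causal, if and only if one of two orbits of vectors is finite. It follows that the theorems of Kraft and McMillan both fail with side information. There is a three-state assignment with Kraft equality whose rate no lossless finite-state encoder attains, and another whose rate is attained, but not with finite decoding delay.

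## 1. Introduction

The classical theory of variable-length codes rests on two facts. Lengths that satisfy Kraft's inequality belong to some code [1], and every uniquely decodable code can be replaced by an instantaneous one with the same lengths [2]. Both remain true when the Kraft sum equals one, which is the case of zero redundancy.

For information lossless (IL) finite-state (FS) encoders, Ziv and Lempel [3] gave a Kraft inequality for long blocks. Merhav [4] recently obtained a single-letter version, which bounds the spectral radius of a *Kraft matrix* by one. A related spectral condition for Markov sources is due to Dalai and Leonardi [5]. When both ends have side information (SI), there is one Kraft matrix for each SI symbol, and Theorem 3 of [4] bounds their joint spectral radius (JSR) by one. Proposition 1 of [4] gives a sufficient condition for this bound, namely a common sub-invariant vector.

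We ask whether the two classical facts survive in the presence of SI, if we allow any finite number of states and a bounded change in the total length. When the JSR is smaller than one, they do: all Kraft sums over long enough blocks are at most one, and block prefix codes suffice. The question therefore concerns equality. Our answer has three parts.

1. An irreducible IL encoder that attains equality on one periodic SI sequence, without idling, has short decoding lists in one fixed direction for *all* SI sequences (Theorem 1).
2. For length assignments with equality on every SI word, a reset symbol and a hold symbol, we find the exact condition for realizability by a finite, possibly non-causal, lossless machine (Theorem 2).
3. When this condition fails, every IL FS encoder has positive redundancy on the source matched to the assignment (Theorem 3). This happens for a three-state source whose transition probabilities are all powers of two (Example 1).

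Stack-like coders are familiar from Duda's asymmetric numeral systems [6] and their generalization in [7]. The contrast with queue-like arithmetic coding is exploited in [8]. Our achievability proof is Duda's construction, or equivalently a form of state splitting [9], and we claim no novelty for it. The new results are the dichotomy and the converses. Lemma 1 adapts Schützenberger's theory of complete codes [10], and the extremal choice in Lemma 5 is in the spirit of Welch's maximal compatible sets [11]. Those theories deal with a single symbol stream. With SI, two readings of the same bits can drift arbitrarily far apart along the SI sequence, and our results come from controlling this drift. Matrix families all of whose products have spectral radius one were studied by Protasov and Voynov [12].

Section 2 fixes the notation. Section 3 proves the dichotomy, Section 4 characterizes realizability, and Section 5 derives the consequences for compression.

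## 2. Notation, Setting and Background

The source alphabet $\mathcal X$ has $\alpha\ge2$ letters, and the SI alphabet $\mathcal W$ is finite. The letters $w,a,c$ denote SI words, and $a^k$ is the $k$-fold repetition of $a$. Logarithms are to base 2.

A *machine* is a finite directed multigraph with $s$ states, in which every edge carries an SI symbol and a binary output string, possibly empty. A path $\pi$ has an initial state $\mathrm i(\pi)$, a terminal state $\mathrm t(\pi)$, and a *label* $(w,y)$. Here $w$ is its SI word and $y$ is its concatenated output. Its *length* is $L(\pi)=|y|$, and $L_{\max}$ is the largest length of an edge.

A machine is *IL* if every path is determined by its endpoints and its label. It is *irreducible* if it is strongly connected. An FS encoder with SI, as in [4], is a machine with one edge leaving each state for each pair in $\mathcal X\times\mathcal W$. We use general machines because they can be *reversed*, by reversing every edge and every output string. Reversal preserves losslessness and irreducibility.

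The Kraft matrix of an SI word $w$ is
$$[K(w)]_{zz'}=\sum_\pi 2^{-L(\pi)},$$
summed over the paths from $z$ to $z'$ with SI word $w$. Thus $K(ww')=K(w)K(w')$. In an IL machine these paths have distinct outputs, so, as in [4],
$$[K(w)]_{zz'}\le 1+|w|L_{\max}.\tag{1}$$

Let $\boldsymbol Y=(Y_1,Y_2,\ldots)$ be independent fair bits, and let $Y^T$ be the first $T$ of them. Let $N_{\rm f}(w)$ be the number of paths with SI word $w$ whose output is a prefix of $\boldsymbol Y$. This is the size of the list kept by a decoder that reads from left to right. Define $N_{\rm b}(w)$ in the same way, using reversed outputs. Then
$$\mathbf E N_{\rm f}(w)=\mathbf E N_{\rm b}(w)=\sum_{z,z'}[K(w)]_{zz'}.$$
So the Kraft inequality concerns the first moment of the lists, which is the same in both directions.

**Definition 1.** A machine is *queue-like* if there are $A<\infty$ and $\gamma<1$ such that $\Pr\{N_{\rm f}(w)>j\}\le A\gamma^j$ for all $w$ and $j$. It is *stack-like* if the same holds for $N_{\rm b}$.

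**Definition 2.** A machine is *critical* if, for some nonempty SI word $a$, the matrix $K(a)$ has a strongly connected class $C$ with spectral radius one, and no closed path at a state of $C$ with SI word $a^k$, $k\ge1$, has empty output.

## 3. The Basic Dichotomy

**Theorem 1.** *Every irreducible, critical IL machine is queue-like or stack-like.*

Two comments precede the proof.

1. The hypothesis involves one periodic SI sequence, while the conclusion covers all SI sequences. Hence an irreducible critical encoder cannot contain both a part with long forward lists and a part with long backward lists, however many bits it spends on passing between them.
2. An IL machine with JSR below one has both properties, because its lists have size $O(|w|)$ and are nonempty with exponentially small probability. Machines with JSR one that are not critical are not covered.

Fix $a$ and $C$ as in Definition 2, and a state $o\in C$. Replace $a$ by a power of itself, and $C$ by the new class of $o$, so that there is a closed path at $o$ with label $(a,y_0)$ for some $y_0$. The new class still has spectral radius one. A *step* is a path with SI word $a$ and both endpoints in $C$. Any $s$ consecutive steps contain a cycle, and so they emit at least one bit.

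Let $\mathcal M$ be the set of labels of closed paths at $o$. It is closed under concatenation. Let
$$\mathcal D=\{y:\ (a^k,y)\in\mathcal M\text{ for some }k\ge0\}.$$

**Lemma 1.** *For every binary word $y$ there are $e\in\mathcal D$ and $r\ge1$ with $(eye)^r\in\mathcal D$.*

*Proof.* On $C$, the matrix $K(a)$ is diagonally similar to an irreducible stochastic matrix, so $\sum_k[K(a)^k]_{oo}=\infty$. A label $(a^k,y)$ belongs to at most one closed path at $o$, and only if $k<s(|y|+1)$. Hence
$$\sum_{y\in\mathcal D}(|y|+1)2^{-|y|}=\infty .$$
The fraction of $n$-bit words that avoid a given factor decays exponentially in $n$. Therefore every binary word is a factor of a word in $\mathcal D$.

The language $\mathcal D$ is regular. Let $\varphi$ be a morphism from binary words onto a finite monoid $R$ that recognizes it. By the preceding paragraph, some word of $\mathcal D$ is mapped into the minimal two-sided ideal of $R$. A power $e\in\mathcal D$ of this word has an idempotent image $\epsilon$. For an idempotent of the minimal ideal, $\epsilon R\epsilon$ is a finite group with identity $\epsilon$ (see [10]). So $\varphi((eye)^r)=\varphi(e)$ for some $r$. ∎

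For $k\ge1$, a *fork of width $k$* is a pair of labels
$$(w,y),\ (wa^k,y)\in\mathcal M,$$
and a *join of width $k$* is a pair
$$(w,y),\ (a^kw,y)\in\mathcal M .$$
Let $\mathcal F$ and $\mathcal J$ be the sets of widths of forks and joins.

**Lemma 2.** *At least one of $\mathcal F$ and $\mathcal J$ is finite.*

*Proof.* We first show that $\mathcal F\cap\mathcal J=\emptyset$. Suppose closed paths $\pi_0,\pi_1$ at $o$ have labels $(w,y),(wa^k,y)$, and $\pi_0',\pi_1'$ have labels $(w',y'),(a^kw',y')$. Then $\pi_0\pi_1'$ and $\pi_1\pi_0'$ have the same label, so they coincide. Thus $\pi_1$ is $\pi_0$ followed by a closed path with SI word $a^k$ and empty output, which is excluded.

Next we show that a wide fork can be widened or narrowed by any $j\in\mathcal F\cup\mathcal J$. Let $(w,y)$ be the shorter label of a fork or join of width $j$. Take $e,r$ from Lemma 1, with $(a^p,e)\in\mathcal M$, and put
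$$c=(a^pwa^p)^r,\qquad h=(eye)^r.$$
Then $(c,h)\in\mathcal M$, and $(a^m,h)\in\mathcal M$ for some $m$. For a fork, using the longer label in the last factor gives $(ca^j,h)\in\mathcal M$. For a join, using it in the first factor gives $(a^jc,h)\in\mathcal M$.

Now let $(w_1,y_1),(w_1a^k,y_1)$ be a fork of width $k>m+j$. For $n\ge m$ and $(c',h),(c'',h)\in\mathcal M$, extend its two labels, respectively, by
$$(a^m,h)(a,y_0)^{n-m}(c',h)\qquad\text{and}\qquad(c'',h)(a,y_0)^{n-m}(a^m,h).$$
The outputs remain equal, and the SI words become $w_1a^nc'$ and $w_1a^kc''a^n$. The following choices give new forks.

| origin of $j$ | $n$ | $c'$ | $c''$ | new width |
|---|---|---|---|---|
| fork | $k$ | $c$ | $ca^j$ | $k+j$ |
| fork | $k$ | $ca^j$ | $c$ | $k-j$ |
| join | $k+j$ | $c$ | $a^jc$ | $k+j$ |
| join | $k-j$ | $a^jc$ | $c$ | $k-j$ |

Choose $j_1,\ldots,j_q\in\mathcal F\cup\mathcal J$ with the same greatest common divisor as the whole set. By the table, there is $k_0$ such that $k\in\mathcal F$ and $k\ge k_0$ imply $k\pm j_i\in\mathcal F$ for every $i$.

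If both sets are infinite, pick $k\in\mathcal F$ and $k'\in\mathcal J$, both at least $k_0$. Write $k'-k$ as a signed sum of the $j_i$, with repetitions, and perform the additions first. No intermediate value falls below $k_0$, so $k'\in\mathcal F$. This contradicts $\mathcal F\cap\mathcal J=\emptyset$. ∎

**Lemma 3.** *If $\mathcal F$ is finite, the machine is queue-like.*

*Proof.* Let $F\ge0$ be an integer bounding $\mathcal F$, and let $\Lambda$ be the largest length of a step. Let $\psi$ be a positive right eigenvector of $K(a)$ on $C$, with eigenvalue one.

Fix $w,z,z'$. Let $\mathcal P$ be the set of paths from $z$ to $z'$ with SI word $w$, and let $N$ count those whose output is a prefix of $\boldsymbol Y$. The *rank* of $\pi\in\mathcal P$ is the number of members of $\mathcal P$ whose outputs are proper prefixes of its own. The outputs are distinct, so the $N$ paths counted have ranks $0,\ldots,N-1$. Hence
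$$\Gamma_j:=\mathbf E(N-j)_+=\sum_{\operatorname{rank}(\pi)\ge j}2^{-L(\pi)}.$$

Fix a path $\pi_*$ from $z'$ to $o$ with fewer than $s$ edges, and an integer $T>\max_{\mathcal P}L(\pi\pi_*)$. A *continuation* of $\pi$ is $\pi\pi_*$ followed by steps, stopped as soon as the total length is at least $T$. The number of these steps is bounded. Iterating the eigenvector equation shows that the sum of $2^{-L}$ over the continuations of $\pi$ is at least $\beta2^{-L(\pi)}$, where
$$\beta=2^{-sL_{\max}}\,\psi_o/\max_q\psi_q .$$
Let $Z_j$ count the continuations of paths of rank at least $j$ whose outputs are prefixes of $\boldsymbol Y$. Then $\mathbf EZ_j\ge\beta\Gamma_j$, and $Z_j=0$ unless $N>j$.

Consider two continuations counted by $Z_j$ with the same terminal state and the same length. Their outputs are equal. If they have equally many steps, they coincide by losslessness. Otherwise, prefix both with one path from $o$ to $z$, and extend both by one sequence of steps ending at $o$. This gives a fork, so their numbers of steps differ by at most $F$. Their lengths lie in $[T,T+\Lambda)$, and therefore
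$$Z_j\le B:=s\Lambda(F+1).$$

It follows that
$$\beta\Gamma_j\le B\Pr\{N>j\}=B(\Gamma_j-\Gamma_{j+1}).$$
Thus $\Pr\{N>j\}\le\Gamma_j\le(B/\beta)(1-\beta/B)^j$. The constants do not depend on $w$, and a union bound over $(z,z')$ finishes the proof. ∎

*Proof of Theorem 1.* If $\mathcal F$ is finite, apply Lemma 3. Otherwise $\mathcal J$ is finite by Lemma 2. Joins are the forks of the reversed machine, so Lemma 3 applies to that machine. ∎

Without SI, forks and joins are the same objects. Both sets are then empty and both properties hold, so the two cases separate only when SI is present.

## 4. Realizability under Kraft Equality

A *scheme* $S$ consists of a next-state function $g(z,x,w)$ and nonnegative integer lengths $L(z,x,w)$. It is an FS encoder whose codewords have not yet been chosen, and its Kraft matrices $K(w)$ are defined as before.

**Definition 3.** A *realization* of $S$ is an irreducible IL machine, with a map of its states and edges to those of $S$ that preserves endpoints and SI symbols, such that:

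- every path of $S$ is the image of a path;
- the lengths of a path and its image differ by at most a constant.

A realization need not be causal. To use it, one finds a path over the given input and sends its output and its endpoints.

We make three assumptions on $S$.

- **(A1) Kraft equality.** The spectral radius $\rho(K(w))$ equals one for every SI word $w$.
- **(A2) Reset.** For some symbol $\mathsf R$, the matrix $K(\mathsf R)$ is strictly positive and has rank one. We write $K(\mathsf R)=vu$, with a positive rational column $v$ and row $u$.
- **(A3) Hold.** For some symbol $\mathsf H$, we have $K(\mathsf H)=I$, and the mean lengths $\lambda_z=\sum_x2^{-L(z,x,\mathsf H)}L(z,x,\mathsf H)$ are pairwise distinct.

Assumption (A3) ensures that the states can be told apart by their lengths. Define the left and right orbits
$$\mathcal O_{\rm L}=\{uK(w):w\in\mathcal W^*\},\qquad \mathcal O_{\rm R}=\{K(w)v:w\in\mathcal W^*\}.$$

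**Theorem 2.** *A scheme satisfying (A1)–(A3) has a realization if and only if $\mathcal O_{\rm L}$ or $\mathcal O_{\rm R}$ is finite. More precisely:*

1. *It has a queue-like realization if and only if $\mathcal O_{\rm R}$ is finite.*
2. *It has a stack-like realization if and only if $\mathcal O_{\rm L}$ is finite. In that case, the realization can be an FS encoder with exactly the prescribed lengths.*

When only $\mathcal O_{\rm R}$ is finite, the theorem does not decide whether a causal realization exists.

We begin with the source matched to $S$. By (A1) and (A2), $uK(w)v=\rho(K(\mathsf Rw))=1$ for all $w$. Let $K_{\rm av}$ be the average of the Kraft matrices of the SI symbols. It is strictly positive, and $uK_{\rm av}^nv=1$ for all $n$, so its spectral radius is one. Its Perron vectors $\bar u=\lim uK_{\rm av}^n$ and $\bar v=\lim K_{\rm av}^nv$ satisfy
$$\bar uK(w)v=uK(w)\bar v=\bar uK(w)\bar v=1.\tag{2}$$
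The *matched source* is the stationary Markov chain that gives a path of $n$ edges the probability
$$P(\pi)=|\mathcal W|^{-n}\,\bar u_{\mathrm i(\pi)}2^{-L(\pi)}\bar v_{\mathrm t(\pi)}.\tag{3}$$
By (2), its SI symbols are independent and uniform. By (3), its conditional entropy rate $H(X|W)$ equals the mean length per symbol of $S$.

Now fix a realization, with Kraft matrices $\hat K(w)$ and average $\hat K_{\rm av}$.

**Lemma 4.** *There are positive rational vectors $\hat u,\hat v$ such that, for every $w$,*
$$\mu_w(\pi)=\hat u_{\mathrm i(\pi)}2^{-L(\pi)}\hat v_{\mathrm t(\pi)}$$
*is a probability on the paths of the realization with SI word $w$, and its image in $S$ is $P(\cdot\,|w)$. In particular, the matrices $\hat K(w)$ are uniformly bounded.*

*Proof.* We have $\rho(\hat K_{\rm av})\le1$ by (1). We also have $\rho(\hat K_{\rm av})\ge1$, because every path of $S$ has a preimage of nearly the same length. Let $\hat u,\hat v$ be rational Perron vectors with $\hat u\hat v=1$.

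The analogue of (3) is an ergodic chain on the realization. Its image $P'$ is stationary and ergodic, and Definition 3 gives $P\le\text{const}\cdot P'$ on finite paths. A stationary law that is absolutely continuous with respect to an ergodic one equals it, so $P'=P$. Conditioning on the SI word gives the claim. ∎

The main step is the next lemma. Its idea is that, after a suitable SI prefix, the density of the output must stay close to a fixed lattice. The hold symbol lets us test each vector of $\mathcal O_{\rm R}$ against this lattice.

**Lemma 5.** *If a realization satisfies $\sup_w\mathbf E N_{\rm f}(w)^2<\infty$, then $\mathcal O_{\rm R}$ is finite.*

*Proof.* **Step 1: a neutral word.** Let $\Sigma$ be the closure of $\{\hat K(w)\}$, a compact semigroup of nonnegative matrices. For a member of $\Sigma$, the eigenvalues on the unit circle are roots of unity by Perron–Frobenius theory [13]. They have no nontrivial Jordan blocks, because the powers are bounded.

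Among the words containing $\mathsf H$, choose $a$ so that $\hat K(a)$ has the least number $r$ of such eigenvalues, counted with multiplicity. After replacing $a$ by a power, $\hat K(a)^n$ converges to a rational projection $\Pi$ of rank $r$. Put $\xi=\Pi\hat v$, so that $\hat K(a)\xi=\xi$.

Let $M\in\Sigma$. The matrix $\Pi M\Pi$ is a limit of Kraft matrices of words containing $\mathsf H$. By continuity of eigenvalues, it has at least $r$ eigenvalues on the unit circle. Its rank is at most $r$, so $(\Pi M\Pi)^p=\Pi$ for some $p\ge1$. Taking $M'=\Pi(\Pi M\Pi)^{p-1}$, we obtain:
$$\text{for every }M\in\Sigma\text{ there is }M'\in\Sigma\text{ with }\Pi MM'\xi=\xi.\tag{4}$$

**Step 2: output densities.** Let $\nu_w=\lim_n\mu_{wa^n}$. This is a law on infinite paths with SI sequence $waaa\cdots$, under which an initial segment with SI word $wa^n$ has probability $\hat u_{\mathrm i(\pi)}2^{-L(\pi)}\xi_{\mathrm t(\pi)}$. The $\mathsf H$-edges of $S$ have positive length, since $\alpha\ge2$ and $K(\mathsf H)=I$. So such a segment has length at least $n-O(1)$. Define
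$$D_{w,T}=2^T\,\nu_w\{\text{the output begins with }Y^T\}.$$
For each $w$, this is a martingale in $T$.

Define also a random row vector $\Delta_{w,T}$. Its $q$-th entry is the sum of $\hat u_{\mathrm i(\pi)}2^{T-L(\pi)}$ over the paths with SI word $w$ and terminal state $q$ whose output begins with $Y^T$. We need three facts.

(a) The part of $D_{wc,T}$ due to paths whose $w$-segment has length at least $T$ is $\Delta_{w,T}\hat K(c)\xi$. This follows from the definitions. In particular, $D_{w,T}=\Delta_{wa^n,T}\,\xi$ for large $n$.

(b) Each entry of $\Delta_{w,T}$ is at most a constant times $\mathbf E[N_{\rm f}(w)\,|\,Y^T]$. By Jensen's inequality, $\mathbf E\|\Delta_{w,T}\|^2$ is uniformly bounded. Hence
$$\Phi:=\sup_{w,T}\mathbf E D_{w,T}^2<\infty .$$

(c) There is an integer $m$, independent of $w$ and $T$, such that the part of $D_{w,T}$ due to paths whose $w$-segment has length less than $T$ lies in $\frac1m\mathbb Z$. To see this, cut each such path at the first edge where its length reaches $T$. Each resulting term is
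$$\hat u_{\mathrm i(\pi)}\,2^{T-L(\pi)}\,[\hat K(a')\xi]_{\mathrm t(\pi)},$$
where $a'$ is a suffix of $a$ and $0\le L(\pi)-T<L_{\max}$. These terms take finitely many rational values.

**Step 3: a nearly extremal prefix.** Suppose $\mathcal O_{\rm R}$ is infinite. Number the states of $S$ so that $\lambda_1>\lambda_2>\cdots$. For some $j$, the sums
$$\theta(c)=\sum_{z\le j}u_z[K(c)v]_z$$
take infinitely many values. This $j$ is not the last state, since the full sum is one. Choose words $c_1,c_2,\ldots$ with distinct values $\theta_k=\theta(c_k)$, and fix $\lambda\in(\lambda_{j+1},\lambda_j)$.

Fix an integer $J$. Choose $w_0,T_0$ with $\mathbf ED_{w_0,T_0}^2>\Phi-J^{-2}$. Appending copies of $a$ to $w_0$ does not change $\nu_{w_0}$, so we may assume that every path with SI word $w_0$ has length at least $T_0$.

Let $\ell\to\infty$ along a subsequence on which $\hat K(\mathsf H^\ell)$ converges, and put $M_k=\lim\hat K(\mathsf R\mathsf H^\ell c_k\mathsf R)$. By (4), we can choose $n$ and words $c_1',\ldots,c_J'$ for which every $\hat K(a^n)M_k\hat K(c_k')\xi$, $k\le J$, is as close to $\xi$ as we wish. Put
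$$w_*=w_0a^n\mathsf R\mathsf H^\ell,\qquad w_k=w_*c_k\mathsf Rc_k'.$$
By (a), $D_{w_k,T_0}=\Delta_{w_0,T_0}\hat K(a^n\mathsf R\mathsf H^\ell c_k\mathsf Rc_k')\xi$. A close enough choice therefore gives
$$\mathbf ED_{w_k,T_0}^2>\Phi-J^{-2}$$
for all $k\le J$ and all large $\ell$ in the subsequence.

Martingale increments are orthogonal, so $\mathbf E(D_{w_k,T'}-D_{w_k,T})^2<J^{-2}$ whenever $T_0\le T\le T'$. For large $T'$, fact (c) gives $D_{w_k,T'}\in\frac1m\mathbb Z$. Thus
$$\mathbf E\operatorname{dist}\big(D_{w_k,T},\tfrac1m\mathbb Z\big)\le 1/J\qquad(T\ge T_0).\tag{5}$$

**Step 4: separating the states.** Take $T=\lfloor\lambda\ell\rfloor$, and consider the image in $S$ of a path drawn from $\nu_{w_k}$. By Lemma 4 and (2), it spends the stretch $\mathsf H^\ell$ in state $z$ with probability $u_z[K(c_k)v]_z$. Given $z$, the lengths in this stretch are i.i.d. with mean $\lambda_z$. The rest of $w_k$ contributes a length bounded independently of $\ell$.

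By the law of large numbers, the probability that the $w_*$-segment has length at least $T$ tends to $\theta_k$. The probability that the whole $w_k$-segment has length less than $T$ tends to $1-\theta_k$. These events are disjoint. Write
$$\Delta=\Delta_{w_*,T},\qquad\omega_k=\hat K(c_k\mathsf Rc_k')\xi .$$
By (a) and (c), $D_{w_k,T}$ is the sum of $\Delta\omega_k$, an element of $\frac1m\mathbb Z$, and a nonnegative remainder whose mean tends to zero. So for large $\ell$, (5) gives
$$\mathbf E\operatorname{dist}\big(\Delta\omega_k,\tfrac1m\mathbb Z\big)\le\frac2J,\qquad|(\mathbf E\Delta)\omega_k-\theta_k|\le\frac1J\qquad(k\le J).\tag{6}$$
The random vector $\Delta$ is the same for all $k\le J$.

**Step 5: passing to the limit.** Let $J\to\infty$. The vectors $\omega_k$ lie in one bounded set, and the second moments of $\Delta$ are uniformly bounded. Along a diagonal subsequence, every $\omega_k$ converges, and $\Delta$ converges in law with convergence of its mean. Keep the same names for the limits. By (6), for every $k$,
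$$\Delta\omega_k\in\tfrac1m\mathbb Z\ \text{ almost surely},\qquad(\mathbf E\Delta)\omega_k=\theta_k .$$

The mean $\mathbf E\Delta$ is a finite linear combination $\sum_ib_id_i$ of points $d_i$ in the support of $\Delta$. Each $d_i\omega_k$ is a multiple of $1/m$, bounded uniformly in $k$. So $\theta_k=\sum_ib_i\,d_i\omega_k$ takes finitely many values, a contradiction. ∎

*Proof of Theorem 2.* Lemma 5 gives necessity in part 1. Lemmas 4 and 5 use only the graph of $S$, assumptions (A1)–(A3), and the positive lengths of the $\mathsf H$-edges. All of these survive reversal, which exchanges the two orbits and the two lists. This gives necessity in part 2.

Every realization is critical with $a=\mathsf H$. Indeed, $\hat u\hat K(\mathsf H)^n\hat v=1$ for all $n$, and a path with SI word $\mathsf H^n$ has length at least $n-O(1)$. By Theorem 1, the existence of any realization forces one orbit to be finite.

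Conversely, let $\mathcal O_{\rm L}$ be finite. Choose a positive integer $B$ such that $B\eta_z2^{-L_{\max}}$ is an integer for all $\eta\in\mathcal O_{\rm L}$ and all $z$. Take as states the triples $(\eta,z,j)$ with $0\le j<B\eta_z$.

Let $e$ be an edge of $S$ from $z$ to $z'$, with SI symbol $w$ and length $l$. From $(\eta,z,j)$, the encoder emits $j\bmod2^l$ in $l$ bits and moves to $(\eta K(w),z',j')$. Here $j'$ is the index of the pair $(e,\lfloor j/2^l\rfloor)$ in a fixed enumeration of all such pairs for the given $\eta,w,z'$. The number of these pairs is
$$\sum_eB\eta_{\mathrm i(e)}2^{-L(e)}=B[\eta K(w)]_{z'},$$
so $j'$ is in range.

The initial state and the SI word determine all the vectors $\eta$ along a path. The terminal state then determines the last edge $e$ and $\lfloor j/2^l\rfloor$, and the last $l$ output bits determine $j$. Repeating this recovers the path. The encoder is therefore IL, and $N_{\rm b}(w)$ is at most the square of its number of states. Since $S$ is irreducible, any closed strongly connected class of this encoder is a stack-like realization.

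If $\mathcal O_{\rm R}$ is finite, apply this construction to the reversed graph of $S$ and reverse the result. ∎

The construction needs only a finite set of nonzero, nonnegative rational rows that is closed under the Kraft matrices. Without SI, a left Perron vector supplies such a set for every irreducible scheme with $\rho(K)=1$. The obstruction in Theorem 2 is thus specific to SI.

## 5. Converse Results for Compression

The *rate* of an encoder is the limit of its expected output length per symbol. An encoder has *finite delay* if there is $\delta$ with the following property. Whenever two inputs are encoded from the same state with the same SI word, and one output is a prefix of the other, the inputs agree outside their last $\delta$ symbols.

**Theorem 3.** *Let $S$ satisfy (A1)–(A3), and consider its matched source.*

1. *If both orbits are infinite, every IL FS encoder has rate strictly larger than $H(X|W)$.*
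2. *If $\mathcal O_{\rm R}$ is infinite, the same holds for every IL FS encoder with finite delay.*

The encoders may be reducible and may have any number of states. The excess depends on the encoder, and no uniform gap is claimed.

*Proof.* Run the encoder alongside $S$. The pair $q$ of their states is a finite Markov chain, driven by the positive probabilities
$$P(x,w|z)=|\mathcal W|^{-1}2^{-L(z,x,w)}\,\bar v_{g(z,x,w)}/\bar v_z .$$
The rate is a weighted average of the stationary rates on the reachable closed classes. Each class, with the encoder's outputs, is an irreducible IL machine.

Fix a class and denote its edge lengths by $L'$. By (1), the Perron vector $h$ of its average Kraft matrix satisfies $\hat K_{\rm av}h\le h$. With $q'$ denoting the next state, the numbers
$$Q(x,w|q)=|\mathcal W|^{-1}2^{-L'}h_{q'}/h_q$$
therefore sum to at most one for each $q$. In the stationary regime, the terms involving $h$ and $\bar v$ cancel in expectation, and
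$$\mathbf EL'-H(X|W)=\mathbf E\log(P/Q)\ge0 .$$

Equality requires $P=Q$ on every edge. In that case $L'-L$ telescopes along paths, so the class is a realization of $S$. Under the hypothesis of part 1, Theorem 2 excludes this. If the encoder has finite delay, the forward lists of the class contain at most $\alpha^\delta$ paths per initial state. The realization would then be queue-like, which Theorem 2 excludes under the hypothesis of part 2. ∎

**Example 1.** Take three states, $\alpha=5$, and $\mathcal W=\{\mathsf R,\mathsf H,\mathsf A,\mathsf B\}$. Each entry below lists the next states for the five source letters, followed by their lengths.

| SI symbol | state 1 | state 2 | state 3 |
|---|---|---|---|
| $\mathsf R$ | 1,2,3,3,3 / 2,2,2,3,3 | 1,2,3,3,3 / 2,2,2,3,3 | 1,2,3,3,3 / 2,2,2,3,3 |
| $\mathsf H$ | 1,1,1,1,1 / 2,2,2,3,3 | 2,2,2,2,2 / 1,3,3,3,3 | 3,3,3,3,3 / 1,2,3,4,4 |
| $\mathsf A$ | 1,1,2,2,2 / 2,2,2,3,3 | 2,2,2,2,2 / 2,2,2,3,3 | 3,3,3,3,3 / 2,2,2,3,3 |
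| $\mathsf B$ | 1,1,1,1,1 / 3,3,3,4,4 | 2,2,2,2,2 / 3,3,3,4,4 | 1,2,3,3,3 / 2,2,1,2,2 |

Put $u(t)=(t,1-t,1)$ and $v(\sigma)=(\sigma,\sigma,1-\sigma)^{\top}$, so that $u(t)v(\sigma)=1$ for all $t,\sigma$. Then $K(\mathsf R)=v(\tfrac12)u(\tfrac12)$. Also $K(\mathsf H)=I$, with mean lengths $9/4$, $2$ and $15/8$. The remaining matrices are
$$K(\mathsf A)=\begin{pmatrix}\frac12&\frac12&0\\0&1&0\\0&0&1\end{pmatrix},\qquad K(\mathsf B)=\begin{pmatrix}\frac12&0&0\\0&\frac12&0\\\frac14&\frac14&1\end{pmatrix}.$$
They act by
$$u(t)K(\mathsf A)=u(t/2),\qquad K(\mathsf A)v(\sigma)=v(\sigma),$$
$$u(t)K(\mathsf B)=u(t/2+1/4),\qquad K(\mathsf B)v(\sigma)=v(\sigma/2).$$
Hence $u(\tfrac12)K(w)v(\tfrac12)=1$ for every $w$. So all products are uniformly bounded and have spectral radius one, and (A1)–(A3) hold.

*Kraft's theorem fails.* The powers of $\mathsf A$ make $\mathcal O_{\rm L}$ infinite, and those of $\mathsf B$ make $\mathcal O_{\rm R}$ infinite. Although the JSR is one, no IL FS encoder attains even the average rate of this scheme on its matched source.

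Here $\bar v=v(\tfrac13)$ is proportional to $(1,1,2)^\top$, so all transition probabilities of the matched source are powers of two. State-dependent prefix codes therefore compress $(X,W)$ exactly to its entropy rate, and two bits per symbol do the same for $W$. Yet no IL FS encoder compresses $X$ given $W$ to the difference of these two rates.

*McMillan's theorem fails.* Delete the symbol $\mathsf A$. Then $\mathcal O_{\rm L}$ is a single vector and $\mathcal O_{\rm R}$ is infinite. An IL FS encoder has exactly the prescribed lengths, while every IL FS encoder with finite delay has a strictly larger rate on the source matched to this smaller scheme.

*Both cases of Theorem 1 occur.* No realization of the scheme without $\mathsf A$ is queue-like. If $\mathsf B$ is deleted instead, all row sums equal one, so prefix codes realize the scheme, and no realization is stack-like. Each of the two smaller schemes is thus realizable, but they require opposite decoding directions, and their union is not realizable.
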